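# The Exact Power Envelope of Multivariate Normality Tests against Convex Truncation, and the Critical Radius of the Cumulant Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests of $p$-variate normality, with unknown mean and covariance, against all normal laws truncated to an unknown convex set. For every fixed $p\ge2$, the smallest truncated mass that can be detected from $n$ observations has order $(\log n)^{(p-1)/4}/n$. At this scale we find the exact limit of the maximin power. It is a Gaussian power function whose slope solves a variational problem for unions of paraboloids, and it is attained by affine invariant tests. We also show that a single statistic built from the Hessian of the empirical cumulant generating function attains the optimal rate when its radius is a fixed multiple, between one and two, of $\sqrt{(\log n)/2}$. For smaller multiples, truncations that exceed the detection limit by a power of $n$ move the Hessian by less than its standard error.

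## 1 Introduction

Much of what is known about the relative power of tests for multivariate normality comes from simulation; see the review of Ebner and Henze (2020). Chan, Ling, Tang and Yam (2023) proposed a test that compares the Hessian of the empirical cumulant generating function with the identity matrix at points of a ball of radius $R$. In their simulations it is strongest against alternatives with bounded support, and its power depends sharply on $R$. With 50 univariate uniform observations, for example, it rejects 0% of the time at $R=1$ and 77% of the time at $R=2$. Their asymptotic theory keeps the evaluation points fixed and accounts for neither finding. Two questions remain. How small a loss of tail can any test detect? How large must $R$ be for the Hessian to reach this limit?

We answer both questions for convex truncation. Fix $p\ge2$, put $d=p-1$, and let $\gamma=N_p(0,\mathbf I_p)$. For a closed convex set $K$ with $\gamma(K)>0$, let $\gamma_K$ be $\gamma$ conditioned on $K$. Denote by $\mathcal T(\varepsilon)$ the class of laws of
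$$X=\mu+\Sigma^{1/2}\xi,\qquad \xi\sim\gamma_K,\qquad \gamma(K^c)\ge\varepsilon,$$
where $\mu$, the positive definite matrix $\Sigma$ and $K$ are arbitrary. Given a random sample $X_1,\dots,X_n$, we test
$$H_0:\ \text{the law of }X\text{ is nondegenerate normal}\qquad\text{against}\qquad H_1:\ \text{it belongs to }\mathcal T(\varepsilon).$$
For $\alpha\in(0,1)$, the maximin power is
$$\mathrm{Pow}_n(\varepsilon)=\sup_\phi\ \inf_{P\in\mathcal T(\varepsilon)}\mathbb E_P\,\phi,$$
where the supremum is over all tests of level $\alpha$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Define $b$ and $m$ by
$$n\{1-\Phi(b)\}=1,\qquad m=|S^{p-1}|\,b^{d},$$
where $|S^{p-1}|$ is the area of the unit sphere. Thus $b\sim\sqrt{2\log n}$ and $n\varphi(b)/b\to1$. Our main result, Theorem 4, states that
$$\mathrm{Pow}_n(\varepsilon_n)\to\Phi\big(\lambda\sqrt{V_p}-z_\alpha\big)\qquad\text{whenever}\quad n\varepsilon_n/\sqrt m\to\lambda, \tag{1}$$
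with a constant $V_p\in(0,\infty)$ defined in Section 4.

To describe the statistic, let $\overline X_n$ and $S_n$ be the sample mean and covariance matrix, and let $Z_i=S_n^{-1/2}(X_i-\overline X_n)$ be the scaled residuals. Put $M_n(t)=n^{-1}\sum_i e^{t^\top Z_i}$, and let $H_n$ be the Hessian of $\log M_n$. For a unit vector $u$,
$$\log M_n(Ru)=\int_0^R(R-s)\,u^\top H_n(su)\,u\,ds .$$
A short tail in direction $u$ makes this integrated Hessian too small. Fix $a\in(1/2,1)$, set $R=ab$, and reject for large values of
$$T_n=\frac1{c_n}\int\exp\big\{-ne^{-Rb}M_n(Ru)\big\}\,\sigma(du). \tag{2}$$
Here $\sigma$ is the uniform probability on the sphere and $c_n$ is a normalizing constant given in Section 2. The statistic is affine invariant, so its critical value can be simulated.

The closest earlier work is that of De, Nadimpalli and Servedio (2023). For a known standard normal null, they showed that $O(p/\varepsilon^2)$ observations suffice and that $\Omega(p/\varepsilon)$ are necessary. By (1), neither bound has the right order in $\varepsilon$ for any fixed $p\ge2$. The right order is $\varepsilon^{-1}\{\log(1/\varepsilon)\}^{(p-1)/4}$, whether or not the parameters are known.

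Several of our tools have precedents. The parabolic rescaling of the extreme observations is that of Calka and Yukich (2015). Bárány and Vu (2007) used local dependence to prove central limit theorems for Gaussian polytopes. Pairing a least favourable prior with a quadratic extremal problem follows Ingster and Suslina (2003), and random intersections of half-spaces appear as extremal sets in Nazarov (2003). The radius $b/2$ is the point at which the central limit theorem for sums of random exponentials fails (Ben Arous, Bogachev and Molchanov, 2005).

Section 2 treats $T_n$ under the null hypothesis. Section 3 proves consistency at the optimal rate and examines smaller radii. Section 4 gives the exact power envelope, and Section 5 concludes. All proofs are in the Appendix.

## 2 Asymptotic Null Behaviour

Constants $c,C>0$ depend only on $p$, $a$ and any parameters declared fixed. The set $K$ may vary with $n$, and all limits are uniform over the sets allowed in each statement. We write $\nu=n\gamma$, $\nu(f)=\int f\,d\nu$, and
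$$h_u(x)=b(u^\top x-b),\qquad \Pi(u,s)=\{x:h_u(x)>s\},\qquad f_u=1-\exp(-e^{ah_u}).$$
We call $s$ the *level* of the half-space $\Pi(u,s)$. For fixed $s$ we have $\nu(\Pi(u,s))\to e^{-s}$. The normal hazard rate is increasing and is at most $b+1/b$ at $b$, so for large $n$,
$$\nu(\Pi(u,-y))\le e^{2y}\qquad(y\ge0). \tag{3}$$
Also $\frac12\min(1,e^{ah_u})\le f_u\le\min(1,e^{ah_u})$. Since $a<1$, this gives
$$\Delta:=\nu(f_u)\asymp ne^{-Rb+R^2/2}=n^{(1-a)^2+o(1)}. \tag{4}$$
We take $c_n=(1-\Delta/n)^n\sim e^{-\Delta}$. The integrand in (2) equals $\prod_i\{1-f_u(Z_i)\}$.

Let $\xi_1,\dots,\xi_n$ be the latent sample from $\gamma_K$, and let $T_n^0$ be (2) computed from the $\xi_i$ in place of the $Z_i$. Call the truncation *light* if $\gamma(K^c)\le n^{-1/4}$. This includes the null hypothesis $K=\mathbb R^p$. Define the mean-one variables
$$Y_u=\prod_{i=1}^n\frac{1-f_u(\xi_i)}{1-\gamma_K(f_u)} .$$

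**Lemma 1.**

(a) For all unit vectors $u,u'$, we have $\nu(f_uf_{u'})\le C\exp(-b^2\|u-u'\|^2/16)$.

(b) If the truncation is light and $g\ge0$ is bounded, then $\operatorname{Var}\int g(u)Y_u\,\sigma(du)\le (C/m)\int g^2d\sigma$.

The next lemma controls the effect of estimating $\mu$ and $\Sigma$.

**Lemma 2.** Suppose the truncation is light, and fix $\kappa>0$. With probability tending to one:

(a) $\max_i\|OZ_i-\xi_i\|\le n^{-1/4+\kappa}$ for some orthogonal matrix $O$;

(b) $T_n=\{1+O(n^{-c})\}T_n^0+O(e^{-\Delta})$.

Under $H_0$ we have $T_n^0=\int Y_u\,\sigma(du)$. The two lemmas and affine invariance therefore give the following theorem.

**Theorem 1.** Under $H_0$, the law of $T_n$ does not depend on $\mu$ or $\Sigma$, and $\sqrt m\,(T_n-1)=O_p(1)$.

## 3 Consistency

Let $E=K^c$ be the removed set. We measure its effect on $T_n$ by
$$g_E(u)=\min\big\{e^{\nu(f_u\mathbb 1_E)},\sqrt m\big\},\qquad U(E)=m\int(g_E-1)\,d\sigma .$$

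**Lemma 3.**

(a) Fix $M\ge1$. If the truncation is light and $U(E)>M\sqrt m$, then $\sqrt m\,(T_n-1)\ge M/4$ with probability at least $1-C/M-o(1)$, where $C$ does not depend on $M$.

(b) If the truncation is not light, then $T_n\to\infty$ in probability.

Convexity makes $U(E)$ control the removed mass. For an integer $A\ge1$, let $E_A^{\rm deep}$ be the union of all half-spaces $\Pi(u,s)\subset E$ with $s<-A$. Let $E_A^{\rm high}=E\cap\{\|x\|>b+A/b\}$.

**Lemma 4.** There are a constant $C$ and numbers $\eta_A\to0$ with the following property. For fixed $M$ and $A$ and all large $n$, the inequality $U(E)\le M\sqrt m$ implies
$$\nu(E)\le C\,U(E),\qquad \nu\big(E_A^{\rm deep}\cup E_A^{\rm high}\big)\le\eta_A\,U(E).$$

The second bound will be needed in Section 4. The first bound, Lemma 3 and Theorem 1 give consistency.

**Theorem 2.** Let $R=ab$ with $1/2<a<1$. If $n\varepsilon_n/\sqrt m\to\infty$, then $\sqrt m\,(T_n-1)\to\infty$ in probability, uniformly over $\mathcal T(\varepsilon_n)$. Hence the level $\alpha$ test based on $T_n$ has power tending to one uniformly over this class.

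Below the radius $b/2$, the Hessian behaves differently. Away from the origin, the standard error of $H_n(t)$ is $e^{\|t\|^2/2}/\sqrt n$ up to powers of $\|t\|$.

**Theorem 3.** Let $R=ab$ with $0<a<1/2$, and let
$$\tfrac12+2a\sqrt{\tfrac12-a^2}<\beta<1 .$$
Let $K$ be the centred ball with $\gamma(K^c)=n^{-\beta}$. Samples from $\gamma$ and $\gamma_K$ can be coupled so that their Hessians $H_n$ and $H_n'$ satisfy
$$\sup_{\|t\|\le R}\sqrt n\,e^{-\|t\|^2/2}\,\|H_n(t)-H_n'(t)\|\to0\quad\text{in probability.}$$

The lower limit for $\beta$ increases from $1/2$ to $1$ as $a$ increases from $0$ to $1/2$. In particular, for fixed evaluation points and any $\beta\in(1/2,1)$, the statistics of Chan et al. (2023) have the same limit laws under these alternatives as under $H_0$. The test of Theorem 2 detects all of them.

## 4 The Power Envelope

On $\mathbb R^d\times\mathbb R$, consider the measure and the paraboloids
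$$Q(dv,dh)=(2\pi)^{-d/2}e^{-h}\,dv\,dh,\qquad D(w,s)=\{(v,h):h>s+\|v-w\|^2/2\}.$$
Note that $Q(D(w,s))=e^{-s}$. A *shape* is a finite nonempty union of paraboloids. Rigid motions $\tau$ of $\mathbb R^d$ act on the coordinate $v$. Let $d\tau$ be Lebesgue measure on translations times Haar probability on $O(d)$. Define
$$k(G,G')=\int\big(e^{Q(G\cap\tau G')}-1\big)\,d\tau,$$
$$V_p=\inf\Big\{\sum_{i,j}\pi_i\pi_jk(G_i,G_j):\ \pi_i>0,\ \sum_i\pi_iQ(G_i)=1\Big\}, \tag{5}$$
where the infimum is over finite collections of shapes. A single paraboloid gives
$$V_p\le\int_{\mathbb R^d}\big(e^{2\Phi(-\|w\|/2)}-1\big)\,dw<\infty .$$

Shapes are the scaling limits of unions of half-spaces. Put $u_w=(w/b,\sqrt{1-\|w\|^2/b^2})$, so that $u_0=e_p$. For a finite nonempty set $P$ of pairs $(w,s)$, let
$$G_P=\bigcup_PD(w,s),\qquad F_P=\bigcup_P\Pi(u_w,s),$$
$$G_P^L=G_P\cap\{h\le L\},\qquad F_P^L=F_P\cap\{\|x\|\le b+L/b\}.$$
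With $dO$ denoting Haar probability on $O(p)$, define
$$k_n(F,F')=m\int\big(e^{\nu(F\cap OF')}-1\big)\,dO .$$

**Lemma 5.**

(a) For fixed $A$ and $L$,
$$\nu(F_P^L)-Q(G_P^L)\to0,\qquad k_n(F_P^L,F_{P'}^L)-k(G_P^L,G_{P'}^L)\to0,$$
uniformly over $P,P'\subset\{\|w\|\le L,\ |s|\le A\}$.

(b) For fixed $P$ and $P'$, the same limits hold without the superscripts $L$.

**Theorem 4.** For every $p\ge2$ we have $0<V_p<\infty$. If $n\varepsilon_n/\sqrt m\to\lambda\in[0,\infty]$, then
$$\mathrm{Pow}_n(\varepsilon_n)\to\Phi\big(\lambda\sqrt{V_p}-z_\alpha\big).$$
The limit is attained by affine invariant tests. It is unchanged if $\mu$ and $\Sigma$ are known.

Consequently, as $\varepsilon\to0$, the number of observations needed for power $1-\alpha'>\alpha$ against all of $\mathcal T(\varepsilon)$ is asymptotic to
$$(z_\alpha+z_{\alpha'})\sqrt{\frac{|S^{p-1}|}{V_p}}\ \frac{\{2\log(1/\varepsilon)\}^{(p-1)/4}}{\varepsilon}.$$

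## 5 Conclusion

The boundary of a normal sample has about $m$ nearly independent regions. The hardest convex truncations cut into about $\sqrt m$ of them and remove a bounded expected number of observations from each. The cumulant Hessian detects such cuts at the optimal rate when its radius lies between $b/2$ and $b$.

We prove that $T_n$ is rate optimal, and we do not claim that it attains the constant $V_p$. The test that attains the constant supplements $T_n$ with a weighted count of empty shapes. We have no closed form for $V_p$. The dimension is fixed throughout, and since $m$ grows logarithmically, (1) need not be numerically accurate in moderate samples.

## 6 Appendix

### 6.1 Proofs for Section 2

**Proof of Lemma 1.** (a) Put $\rho=\|u+u'\|/2$ and $y=(h_u+h_{u'})/2$. Then $1-\rho^2=\|u-u'\|^2/4$ and $f_uf_{u'}\le\min(1,e^{2ay})$. Under $\gamma$, we have $y=b(\rho\zeta-b)$ with $\zeta$ standard normal.

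Suppose first that $\rho^{-2}\le a+1/2$. The density of $y$ under $\nu$ is
$$\frac n{b\rho}\,\varphi\Big(\frac{b+y/b}\rho\Big)\le C\exp\Big\{-\frac{b^2}2(\rho^{-2}-1)-\frac y{\rho^2}\Big\}.$$
Moreover $\int\min(1,e^{2ay})e^{-y/\rho^2}dy\le1+(a-1/2)^{-1}$. The claim follows because $\rho^{-2}-1\ge1-\rho^2$.

In the remaining case, $1-\rho^2\ge c$ and
$$\nu(f_uf_{u'})\le\nu(e^y)\le Cb\,e^{-b^2(1-\rho^2)/2}.$$
Halving the exponent absorbs the factor $b$.

(b) For large $n$ we have $\gamma_K\le2\gamma$ and $\gamma_K(f_u)\le1/2$. Hence
$$\mathbb E\,Y_uY_{u'}=\Big(1+\frac{\operatorname{Cov}_{\gamma_K}(f_u,f_{u'})}{(1-\gamma_K(f_u))(1-\gamma_K(f_{u'}))}\Big)^n\le e^{8\nu(f_uf_{u'})}.$$
By (a), $\operatorname{Cov}(Y_u,Y_{u'})\le C\exp(-b^2\|u-u'\|^2/16)$. The integral of this bound over $u'$ is at most $C/m$. Now use $2g(u)g(u')\le g(u)^2+g(u')^2$. ∎

**Proof of Lemma 2.** Let $\bar\xi$ and $S$ be the mean and covariance matrix of the latent sample. Up to a common orthogonal map, $Z_i=S^{-1/2}(\xi_i-\bar\xi)$. By Hölder's inequality, the first two moments of $\gamma_K$ are within $O(n^{-1/4+\kappa/2})$ of those of $\gamma$. The sampling errors are $O_p(n^{-1/2})$, and $\max_i\|\xi_i\|\le2b$ with probability tending to one. This proves (a).

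For (b), choose $\kappa<1/4-(1-a)^2$. Passing from the $\xi_i$ to the $OZ_i$ multiplies $B_u=\sum_ie^{ah_u(\xi_i)}$ by $1+O(bn^{-1/4+\kappa})$. Where $B_u\le4\Delta$, the change in $B_u$ is $O(n^{-c})$ by (4). Elsewhere both normalized integrands are at most $e^{-2\Delta}/c_n=O(e^{-\Delta})$. ∎

### 6.2 Proofs for Section 3

**Proof of Lemma 3.** (a) We have
$$T_n^0=\int\Big(\frac{1-\gamma_K(f_u)}{1-\gamma(f_u)}\Big)^nY_u\,\sigma(du).$$
Since $n\gamma_K(f_u)\le\Delta-\nu(f_u\mathbb 1_E)+2n^{-1/4}\Delta$, the logarithm of the first factor is at least $\nu(f_u\mathbb 1_E)-O(n^{-c})$. Therefore
$$T_n^0\ge\{1-O(n^{-c})\}\int g_E(u)Y_u\,\sigma(du).$$
Write $U=U(E)$. The last integral has mean $1+U/m$. Since $1\le g_E\le\sqrt m$, Lemma 1(b) bounds its variance by $C(m+\sqrt m\,U)/m^2$. By Chebyshev's inequality, it exceeds $1+U/(2m)$ with probability at least $1-C/M$. Lemma 2(b) completes the proof.

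(b) It suffices to find, with probability tending to one, a direction $u$ such that
$$M_n(Ru)\le n^{-c}e^{R^2/2}. \tag{6}$$
Indeed, $\|Z_i\|\le\sqrt n$, so (6) persists up to a factor $2$ within distance $1/n$ of $u$. By (4), this gives $T_n\ge cn^{-d}e^{\Delta/2}\to\infty$.

Fix a small $\eta>0$, and then a small $\varepsilon_0>0$. Suppose first that $n^{-1/4}<\gamma(E)\le\varepsilon_0$. For large $n$, the set $K$ cannot contain the centred ball of radius $t_0=(1/2+\eta)b<R$. Hence $w^\top x\le t_0$ on $K$ for some unit vector $w$.

With probability tending to one, $\|\bar\xi\|\le1$ and $S\succeq(1+\eta)^{-2}\mathbf I_p$. Choose $u$ so that $S^{-1/2}u$ is a positive multiple of $w$. Then, up to the rotation of the residuals,
$$M_n(Ru)\le e^{2R}\Big(1+\frac1n\sum_ie^{(1+\eta)Rw^\top\xi_i}\Big).$$
The average has expectation at most
$$2\int_{-\infty}^{t_0}e^{(1+\eta)Ry}\varphi(y)\,dy\le2e^{(1+\eta)Rt_0-t_0^2/2}.$$
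At $\eta=0$ the exponent equals $R^2/2-(a-1/2)^2b^2/2$. For small $\eta$, Markov's inequality therefore gives (6).

Now suppose that $\gamma(E)>\varepsilon_0$. Transform $\gamma_K$ affinely to have mean zero and identity covariance. Its density becomes $e^{-q}\mathbb 1_{K'}$ with $q$ a convex quadratic. Every log-concave density $f$ with these moments satisfies $f(0)\ge c$ and $f(y)\le Ce^{-c\|y\|}$, with constants depending only on $p$ (Lovász and Vempala, 2007; Kim and Samworth, 2016).

Thus there is an $r_0$ with the following property. If $K'$ contains the centred ball of radius $r\ge r_0$, then $q\ge q(0)+1$ on the sphere of radius $r_0$. By convexity, $q(y)\ge q(0)+\|y\|/r_0$ outside that sphere. Consequently,
$$\varepsilon_0<\frac{\gamma(E)}{\gamma(K)}=\int_{\mathbb R^p\setminus K'}e^{-q}\le C\int_{\|y\|>r}e^{-\|y\|/r_0}\,dy,$$
which bounds $r$. So $K'$ has a supporting hyperplane at bounded distance from the origin. The standardized sample moments are uniformly consistent, by the exponential tail bound. Hence $\max_iu^\top Z_i\le C$ for some $u$ with probability tending to one, and (6) follows. ∎

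**Proof of Lemma 4.** Write $U=U(E)$ and $J=\lfloor(\log m)/8\rfloor$. For a unit vector $w$, let $x^\perp$ be the component of $x$ orthogonal to $w$.

Fix $r\ge1$. Let $1\le j\le J$ and $\|u-w\|\le r/b$. The set $\{-j<h_w<1-j,\ \|x^\perp\|\le1\}$ has $\nu$-measure at least $ce^j$, and on it $h_u\ge-j-r^2/2-r$. Therefore
$$\nu\big(f_u\mathbb 1_{\Pi(w,-j)}\big)\ge c_re^{(1-a)j}. \tag{7}$$

If $\Pi(w,-J)\subset E$, then (7) gives $g_E=\sqrt m$ on $\{\|u-w\|\le r/b\}$ for large $n$. This implies $U\ge cr^d(\sqrt m-1)$, which contradicts $U\le M\sqrt m$ when $r$ is large. Thus every half-space contained in $E$ has level greater than $-J$.

For $1\le j<J$, take a maximal $1/b$-separated subset of $\{w:\Pi(w,-j)\subset E\}$, and let $N_j$ be its size. The caps of radius $1/(2b)$ about its points are disjoint, so (7) gives
$$U\ge cN_j\big[\min\{\exp(c_1e^{(1-a)j}),\sqrt m\}-1\big].$$
Each half-space in $E$ with level in $[-j-1,-j)$ has its normal within $1/b$ of one of these points $w$. It is therefore contained in
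$$\{h_w>-j-1-\|x^\perp\|\}\cup\{\|x^\perp\|>b^2/2\}.$$
By (3) and the independence of $w^\top x$ and $x^\perp$, this set has $\nu$-measure at most $Ce^{2j}$. Summing over $j$ yields
$$\nu(E_A^{\rm deep})\le CU\Big\{\sum_{j\ge A}\frac{e^{2j}}{\exp(c_1e^{(1-a)j})-1}+m^{-1/4}\Big\}. \tag{8}$$

Next, $f_u\ge c$ on $\Pi(u,-2)$, and this half-space has bounded $\nu$-measure. Hence $g_E(u)-1\ge c\,\nu(E\cap\Pi(u,-2))$. Fix $s\ge-1$. If $\|x\|\ge b+s/b$, then $x\in\Pi(u,-2)$ for every $u$ within $\sqrt{s+2}/b$ of $x/\|x\|$. Fubini's theorem gives
$$U\ge c\,(s+2)^{d/2}\,\nu\big(E\cap\{\|x\|\ge b+s/b\}\big). \tag{9}$$

The second assertion follows from (8) and from (9) with $s=A$. For the first, note that every point of $E$ lies in an open half-space contained in $E$. Thus $E\setminus E_1^{\rm deep}\subset\{\|x\|\ge b-1/b\}$. Apply (8) with $A=1$ and (9) with $s=-1$. ∎

**Proof of Theorem 3.** Draw $\xi_i$ from $\gamma$, and replace each point outside $K$ by an independent draw from $\gamma_K$. Call the resulting points $\xi_i'$, and let $I$ be the set of replaced indices. Then $|I|=O_p(n^{1-\beta})$. We may assume that all points have norm at most $2b$.

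Let $H^\xi$ be the empirical cumulant Hessian of the unscaled points, so that
$$H_n(t)=S^{-1/2}H^\xi(S^{-1/2}t)S^{-1/2}.$$
The function $H^\xi$ is $O(b^2)$ and its derivatives are $O(b^3)$. Also $S=\mathbf I_p+O_p(n^{-1/2})$ and $S-S'=O_p(b^2n^{-\beta})$. Since $\beta>1/2$, it suffices to prove the claim for $H^\xi-H^{\xi'}$ on $\|t\|\le R+1$.

By Chernoff's bound, with probability tending to one, every unit lattice cube meeting this ball contains at least half its expected number of points $\xi_i$. The cube containing $t$ then gives $\sum_ie^{t^\top\xi_i}\ge n^{1-o(1)}e^{\|t\|^2/2}$, uniformly in $t$.

The two Hessians are covariance matrices of exponentially tilted empirical laws. They differ by at most $Cb^2$ times the total variation distance between those laws. The normalized supremum is therefore at most
$$n^{-1/2+o(1)}\sum_{i\in I}\ \sup_{0\le s\le R+1}\big(e^{s\|\xi_i\|-s^2}+e^{s\|\xi_i'\|-s^2}\big).$$
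The second exponential is at most $e^{\|\xi_i'\|^2/4}$, so its expected contribution is $n^{1/2-\beta+o(1)}$.

The radius of $K$ is $(\sqrt\beta+o(1))b$, and $\sqrt\beta>a+\sqrt{1/2-a^2}>2a$. The first exponential is thus largest at $s=R+1$. Its expected contribution is
$$n^{1/2-\beta+2a\sqrt\beta-2a^2+o(1)}=n^{1/2-a^2-(\sqrt\beta-a)^2+o(1)}\to0 .\qquad∎$$

### 6.3 Proofs for Section 4

**Proof of Lemma 5.** Near $be_p$, use the coordinates $v=(x_1,\dots,x_d)$ and $h=b(\|x\|-b)$. Uniformly for bounded $v$, $h$ and $w$, the density of $\nu$ converges to that of $Q$, and
$$h_{u_w}(x)=h-\|v-w\|^2/2+O(b^{-2}).$$
An orthogonal map with $Oe_p=u_w$ preserves $h$ and acts on $v$ as a rigid motion, up to $o(1)$. On bounded sets of $w$, the measure $m\,dO$ converges to $d\tau$.

The sets in (a) lie in a fixed bounded box in these coordinates. Their lower boundaries are within $o(1)$ of the boundaries of the corresponding shapes, which are uniformly Lipschitz graphs. This proves (a).

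For (b), use $\nu(\Pi(u,s))\to e^{-s}$ together with (a) for single paraboloids. They show that the mass above height $L$ is negligible as $L\to\infty$, so the integrands converge. For fixed $s$ we have $\mathbb 1_{\Pi(u,s)}\le Cf_u$. Lemma 1(a) therefore bounds the integrand of $k_n$ by $C\exp(-cb^2\|Oe_p-e_p\|^2)$, and dominated convergence applies. ∎

We record three facts for the proof of Theorem 4.

*Poisson approximation.* Fix $A$ and put $\Omega=\{\|x\|\ge b-A/b\}$, so that $\nu(\Omega)=O(m)$. Under a light truncation, the points $\xi_i$ in $\Omega$ are within $o(1)$ in total variation of a Poisson process with intensity $\nu$ on $\Omega\cap K$. Indeed, replacing the binomial count by a Poisson count costs $O(m^2/n)$. Dropping the factor $1/\gamma(K)$ costs $O(mn^{-1/4})$.

*Likelihood ratios.* For a Poisson process with intensity $\nu$, the likelihood ratio for deleting all points in $F$ is
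$$\ell_F=e^{\nu(F)}\mathbb 1\{F\text{ contains no point}\}.$$
It satisfies
$$\mathbb E\,\ell_F=1,\qquad\operatorname{Cov}(\ell_F,\ell_{F'})=e^{\nu(F\cap F')}-1. \tag{10}$$

*Cells.* Project a regular grid on the surface of a cube radially onto the sphere. For small $r$, this gives $O(r^{-d})$ cells of diameter at most $r$, each within distance $Cr$ of boundedly many others. The directions within $r'$ of another cell have $\sigma$-measure at most $Cr'/r$. We identify each cell with the cone over it.

**Proof of Theorem 4: no test exceeds the envelope.** Let $\lambda<\infty$, and fix $\lambda'>\lambda$. Fix shapes $G_i$ and weights $\pi_i$ admissible in (5), with objective value $V$. Let $F_i$ be the corresponding unions of half-spaces. We take $\mu=0$ and $\Sigma=\mathbf I_p$ throughout.

Partition the sphere into cells $\Gamma$ with $r=b^{-3/4}$. Let $\Gamma^\circ$ consist of the directions in $\Gamma$ at distance more than $b^{-7/8}$ from every other cell. Then $\sum_\Gamma\sigma(\Gamma^\circ)\to1$.

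Independently in each cell, select index $i$ with probability $\lambda'\sqrt m\,\pi_i\,\sigma(\Gamma^\circ)$, and otherwise select nothing. These probabilities are $O(b^{-d/4})$. When $i$ is selected, draw $O$ uniformly subject to $Oe_p\in\Gamma^\circ$, and remove $OF_i$. Let $E$ be the union of the removed sets. Its complement is convex, and the truncation is light.

Let $E'$ be the disjoint union of the parts $OF_i\cap\Gamma$. A point of $OF_i\setminus\Gamma$ has a component of length at least $cb^{1/8}$ orthogonal to the normal of its half-space. Hence $\nu(OF_i\setminus\Gamma)\le C\exp(-cb^{1/4})$, and $\nu(E\setminus E')\to0$ uniformly.

The variable $\nu(E')$ has mean $(\lambda'+o(1))\sqrt m$ and variance $O(\sqrt m)$. The random alternative thus belongs to $\mathcal T(\varepsilon_n)$ with probability tending to one.

For a suitable fixed $A$, all removed sets lie in $\Omega$. The points in $\Omega$ are then sufficient, because the remaining points have the same conditional law under all these hypotheses. By the Poisson approximation, it is enough to bound the power in the Poisson experiment that deletes $E'$. Its mixture likelihood ratio is $\prod_\Gamma(1+\psi_\Gamma)$, where
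$$\psi_\Gamma=\lambda'\sqrt m\sum_i\pi_i\int_{Oe_p\in\Gamma^\circ}(\ell_{OF_i\cap\Gamma}-1)\,dO .$$
Under the null, these variables are independent, centred and uniformly $O(b^{-d/4})$. By (10) and Lemma 5(b),
$$\sum_\Gamma\operatorname{Var}\psi_\Gamma\le\lambda'^2\sum_{i,j}\pi_i\pi_jk_n(F_i,F_j)\to\lambda'^2V .$$
Pass to any subsequence on which the left side converges, say to $\theta^2$. Lindeberg's theorem and Taylor expansion show that the log likelihood ratio converges to $N(-\theta^2/2,\theta^2)$. By Le Cam's lemmas and the Neyman–Pearson lemma, the limiting power is at most $\Phi(\theta-z_\alpha)$. Letting $\lambda'\downarrow\lambda$ and $V\downarrow V_p$ gives
$$\limsup_n\mathrm{Pow}_n(\varepsilon_n)\le\Phi\big(\lambda\sqrt{V_p}-z_\alpha\big), \tag{11}$$
even when the parameters are known.

By Theorem 1 and Lemmas 3 and 4, the limiting minimum power of $T_n$ approaches one as $\lambda\to\infty$. Together with (11), this shows that $V_p>0$.

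**Proof of Theorem 4: the envelope is attained.** The case $\lambda=0$ follows from (11), and the case $\lambda=\infty$ from Theorem 2. Let $0<\lambda<\infty$, and fix a small $\eta>0$.

*Step 1: reduction to cuts of bounded depth.* By Theorem 1 and Lemma 3, we can fix $M$ so that the rule
$$\sqrt m\,(T_n-1)\ge M/4 \tag{12}$$
has asymptotic size at most $\eta/2$, and has asymptotic power at least $1-\eta$ unless the truncation is light and $U(E)\le M\sqrt m$. Only these remaining alternatives need attention.

Choose $A$ with $\eta_AM\le\eta\lambda$. By Lemma 4, the set $E^{\rm mid}=E\setminus(E_A^{\rm deep}\cup E_A^{\rm high})$ satisfies
$$\nu(E^{\rm mid})\ge(1-2\eta)\lambda\sqrt m \tag{13}$$
for large $n$. Each point of $E^{\rm mid}$ lies in a half-space $\Pi(u,s)\subset E$ with $|s|\le A$.

*Step 2: cutting off shapes at height $L$.* Let $B$ be the union of all $D(w,s)$ with $\|w\|\le L$ and $|s|\le A$. Its section at height $h>-A$ is a ball of radius $L+\sqrt{2(h+A)}$. Therefore
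$$\delta_0=Q(B\cap\{h>L\}),\qquad\delta_1=\int Q(B\cap\tau B\cap\{h>L\})\,d\tau$$
both tend to zero as $L\to\infty$. For shapes with parameters in this range, the identity $e^{x+y}-1=e^y(e^x-1)+e^y-1$ gives
$$k(G,G')\le e^{\delta_0}\{k(G^L,G'^L)+\delta_1\}.$$
Also $Q(G^L)\ge e^{-A}/2$ for large $L$. Hence any positive weights with $\sum_i\pi_iQ(G_i^L)=1$ satisfy
$$\sum_{i,j}\pi_i\pi_jk(G_i^L,G_j^L)\ge e^{-\delta_0}V_p-4e^{2A}\delta_1\ge V_p-\eta, \tag{14}$$
once $L$ is large. Fix such an $L\ge A$, large enough also for Step 4.

*Step 3: the statistic.* Let $\mathcal F$ be the class of sets $F_P^L$ in Lemma 5(a). Their $\nu$-measures are bounded above and away from zero. In $L^2$ of the null Poisson process, put
$$y_F=\frac{\sqrt m}{\nu(F)}\int(\ell_{OF}-1)\,dO,\qquad F\in\mathcal F .$$
By (10), $\langle y_F,y_{F'}\rangle=k_n(F,F')/\{\nu(F)\nu(F')\}$, so these vectors are uniformly bounded.

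Let $y^*$ be the point of least norm in their closed convex hull. Then $\langle y^*,y_F\rangle\ge\|y^*\|^2$ for every $F\in\mathcal F$. By (14) and Lemma 5(a), $\liminf\|y^*\|^2\ge V_p-\eta>0$. Choose a finite convex combination $y$ within $1/b$ of $y^*$, and set $W=y/\|y\|$.

The statistic $W$ is a rotation invariant function of the point configuration. It has null mean zero and variance one, and it does not decrease when points are deleted. Let $e(F)$ denote its expectation after the points in $F$ are deleted. Uniformly over rotated members $F$ of $\mathcal F$,
$$e(F)=\mathbb E(W\ell_F)=\frac{\nu(F)}{\sqrt m}\langle W,y_F\rangle\ge\frac{\nu(F)}{\sqrt m}\big(\sqrt{V_p-\eta}-o(1)\big). \tag{15}$$
By (10), $e(F)$ is a positive mixture of terms $e^{\nu(F\cap F')}-1$. It is therefore superadditive over disjoint sets.

Partition the sphere into cells with $r=L/b$. Split the integral defining $W$ according to the cell containing $Oe_p$, to obtain $W=\sum_\Gamma W_\Gamma$. There are $O(m)$ terms, each bounded by $C/\sqrt m$, and they have a dependency graph of bounded degree.

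Baldi and Rinott (1989) showed that a centred sum with unit variance, having $N$ terms bounded by $B_0$ and a dependency graph of degree at most $D_0$, is within $C(ND_0^2B_0^3)^{1/2}$ of $N(0,1)$ in Kolmogorov distance. Hence $W$ converges in law to $N(0,1)$ under the null.

*Step 4: decomposition of the removed set.* If $|s|\le A$, every point of $\Pi(u,s)\cap\{\|x\|\le b+L/b\}$ has its direction within $\rho=2\sqrt L/b$ of $u$. In the partition with $r=L/b$, the directions within $2\rho$ of another cell have measure at most $C/\sqrt L\le\eta/2$. By averaging over rotations, some rotation of the partition places at most a fraction $\eta/2$ of $\nu(E^{\rm mid})$ over these directions.

For every other point of $E^{\rm mid}$, take its half-space from Step 1 and intersect it with $\{\|x\|\le b+L/b\}$. The resulting set contains the point and lies in the same cell. Since half-spaces are open, finitely many such sets cover all but an arbitrarily small part of this mass. Their unions within cells are disjoint rotated members of $\mathcal F$, all contained in $E$.

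By (13), some of these members have a union $E'$ with
$$(1-3\eta)\lambda\sqrt m\le\nu(E')\le\lambda\sqrt m .$$
Superadditivity and (15) give
$$e(E')\ge(1-3\eta)\lambda\sqrt{V_p-\eta}-o(1).$$
The set $E'$ has $O(\sqrt m)$ pieces, so deleting its points changes only $O(\sqrt m)$ of the $W_\Gamma$. By local dependence, the resulting change in $W$ has variance $O(m^{-1/2})$. It therefore equals $e(E')+o_p(1)$. Deleting the rest of $E$ cannot decrease $W$. Under the Poisson alternative,
$$\mathbb P(W>z_{\alpha-\eta})\ge\Phi\big((1-3\eta)\lambda\sqrt{V_p-\eta}-z_{\alpha-\eta}\big)-o(1). \tag{16}$$

*Step 5: return to the observed sample.* The statistic $W$ uses only points in $\Omega$. Its null limit and (16) therefore hold for the latent sample.

Now compute $W$ from the scaled residuals. By rotation invariance and Lemma 2(a), we may suppose that each point moves by at most $n^{-1/5}$. The event that $OF$ is empty can change only if some $\xi_i$ is within this distance of the boundary of $OF$.

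That boundary lies in the union of a sphere and the boundary of a convex set, within the ball of radius $2b$. Its $n^{-1/5}$-neighbourhood has volume $O(b^dn^{-1/5})$, and the density of $\nu$ there is $O(b)$. On the event of Lemma 2(a), the expected absolute change in $W$ is thus $O(\sqrt m\,b^{d+1}n^{-1/5})=o(1)$.

Finally, reject if (12) holds or if $W>z_{\alpha-\eta}$. This test is affine invariant and has size at most $\alpha$ for large $n$. The lower limit of its minimum power over $\mathcal T(\varepsilon_n)$ is at least
$$\min\Big\{1-\eta,\ \Phi\big((1-3\eta)\lambda\sqrt{V_p-\eta}-z_{\alpha-\eta}\big)\Big\}.$$
Letting $\eta$ decrease to zero sufficiently slowly completes the proof. ∎
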